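# A short proof that strict conditional independence implies a causal relation in faithful causal DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Claassen and Heskes (2010) showed that, in a causal DAG satisfying the Markov and faithfulness conditions, every member of a minimal set that makes two variables independent is a cause of at least one of them. We prove this with a single substitution: all variables that are not ancestors of the pair are replaced by constants. The proof works directly from the textbook definitions of the two conditions and needs no colliders, moral graphs or d-separation. We add a separate elementary proof for the case where the conditions are postulated in terms of d-separation.

## 1 Introduction

Can a conditional independence reveal a causal relation, whatever hidden influences act on the system? Theorem 1 of Claassen and Heskes (2010) says that it can. Under the causal Markov and faithfulness conditions, if a set **Z** makes X and Y independent and no proper subset does, then every node in **Z** has a directed path to X or Y. Their method for combining different experiments rests on this result.

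The original proof builds each directed path piece by piece, passing from one connecting path to the next through colliders. Shorter arguments are available, because the graphical form of the statement is older (Acid and de Campos, 1996, Proposition 2; Tian et al., 1998; Spirtes et al., 1999). Meek and Sadeghi (2026, Proposition 10.1) give a version for mixed graphs. With **A** the set of ancestors of X or Y, the simplest earlier proof we know has three steps:

1. Convert the independence given **Z** into a d-separation. This uses faithfulness and the completeness of d-separation.
2. Show that **Z** ∩ **A** also d-separates X and Y. This uses either the moralization criterion of Lauritzen et al. (1990), or a lemma that an unblocked path contains only ancestors of its endpoints and of the conditioning set.
3. Convert back to an independence. This uses the soundness of d-separation.

In section 4 we keep the target set **Z** ∩ **A**, but replace all three steps by one observation: the Markov condition still holds when the variables outside **A** are frozen at constant values.

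The ingredients are familiar. Setting variables to constants is the basic intervention of Pearl (2000), who also formulated faithfulness as stability under changes of parameters. Evans (2012) fixes variables in order to construct a second distribution, from which he derives inequality constraints. Our contribution is the use of freezing to prove this theorem, which we have not seen elsewhere.

## 2 Graphical preliminaries

All graphs are finite. A node V is an *ancestor* of W, and W a *descendant* of V, if V = W or there is a directed path from V to W. In a directed acyclic graph (DAG), Pa(V) denotes the parents of V, and Nd(V) the nodes that are neither parents nor descendants of V.

Nodes are identified with random variables, and X ⫫ Y | **Z** denotes conditional independence. We use two immediate consequences of its definition:

- A constant is conditionally independent of anything, and conditioning on it has no effect.
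- If V ⫫ **N** | **S**, then V ⫫ f(**N**) | **S** for any measurable function f.

No densities or positivity assumptions are needed.

## 3 Modeling the experiment

### 3.1 System and context

The setting is that of Claassen and Heskes (2010). A *causal system* is a DAG G_C, some of whose nodes are observed. A *context* G_E adds hidden, mutually independent nodes that have no parents and have arrows into G_C. Together they form the DAG G_T of an *experiment*.

As in the conclusion of the original proof, Z ⇒ X means that G_C contains a directed path from Z to X. No arrow enters a context node, so a directed path in G_T that starts in G_C stays in G_C.

### 3.2 Markov and faithfulness conditions

We use the standard definitions (Spirtes et al., 2000; Ramsey et al., 2006) for the joint distribution P of the nodes of G_T.

- **Markov condition.** Every node V satisfies V ⫫ Nd(V) | Pa(V).
- **Faithfulness condition.** Every conditional independence in P is entailed by the Markov condition. That is, it holds in every distribution that satisfies the Markov condition for G_T.

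Claassen and Heskes also define faithfulness through entailment, but they phrase the Markov condition in terms of unblocked paths. The two formulations are known to be equivalent. Section 5 treats theirs directly, so nothing below depends on that equivalence.

## 4 Strict independence in causal systems

Throughout, X and Y are distinct observed nodes and **Z** is a set of other observed nodes.

**Definition 1.** An independence X ⫫ Y | **Z** is *strict*, written [X ⫫ Y | **Z**], if X and Y are dependent given every proper subset of **Z**.

The idea of the proof is already visible for a single conditioning variable.

**Example 1.** Suppose X ⫫ Y | Z, where Z has no children. Overwriting Z with a constant leaves the Markov condition intact, so by faithfulness the independence still holds afterwards. But it now says X ⫫ Y. Hence it was not strict.

In general we overwrite all non-ancestors at once.

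**Theorem 1** (Claassen and Heskes, 2010). *In an experiment G_T that satisfies the Markov and faithfulness conditions, [X ⫫ Y | **Z**] implies Z ⇒ X or Z ⇒ Y for every Z ∈ **Z**.*

*Proof.* Let **A** be the set of ancestors of X or Y in G_T. It contains X, Y and the parents of each of its members. Define *frozen* variables by V′ = V for V ∈ **A**, and V′ = a constant for V ∉ **A**.

The frozen variables satisfy the Markov condition for G_T. At V ∉ **A** this holds because V′ is constant. At V ∈ **A** it follows from V ⫫ Nd(V) | Pa(V), because V and Pa(V) are unchanged and Nd(V)′ is a function of Nd(V).

By faithfulness, therefore, X′ ⫫ Y′ | **Z**′. With the constants dropped, this is the statement X ⫫ Y | **Z** ∩ **A** about the original variables. Strictness gives **Z** ⊆ **A**, and by section 3.1 the resulting directed paths lie in G_C. ∎

The only property of **A** needed to preserve the Markov condition is that it is closed under taking parents. This property cannot be omitted.

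**Example 2.** Take a faithful model on the graph formed by X ← Z₁ → Y and X → Z₂ ← Z₃ ← Y. Here X ⫫ Y | {Z₁, Z₂, Z₃}. Freezing Z₂ and Z₃ together yields X ⫫ Y | Z₁. Freezing Z₃ alone breaks the Markov condition at its child Z₂, and indeed X and Y are dependent given {Z₁, Z₂}.

## 5 Starting from d-separation

An interior node of a path is a *collider* if both of its edges on the path point into it, and a *noncollider* otherwise. A path is *unblocked* given **S** if every collider has a descendant in **S** and no noncollider is in **S**. The set **S** *d-separates* X and Y if no path between them is unblocked given **S**.

Suppose one postulates that X ⫫ Y | **S** holds exactly when **S** d-separates X and Y in G_T. Theorem 1 then reduces to the graphical statement below. We prove it by discarding childless nodes one at a time. This is the removal of barren nodes of Shachter (1986); see also Forré (2021, Lemma G.4).

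**Theorem 2** (Acid and de Campos, 1996). *If **Z** d-separates X and Y in a finite DAG and no proper subset of **Z** does, then every node in **Z** is an ancestor of X or Y.*

*Proof.* Let L be a childless node other than X and Y, if there is one. It is never a noncollider, so dropping it from a conditioning set cannot unblock a path. By minimality, L ∉ **Z**.

Every X–Y path through L is then blocked by every subset of **Z**, since L is a collider whose only descendant is itself. Deleting L changes neither the other paths nor the ancestor relations among the other nodes. So **Z** is still a minimal d-separator once L is deleted.

Repeat until no node other than X or Y is childless. All of **Z** remains, and following arrows from any remaining node must end at X or Y. ∎

This proof is about as long as step 2 of the introduction, although it never has to trace a connecting path. The main simplification is the one in section 4, where d-separation is not needed at all.

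## 6 Causal relations in other model classes

Because freezing uses no separation criterion, it also applies to models whose independencies are not described by d-separation.

Consider structural equation models V = f_V(Pa(V), ε_V) on a directed graph G. The graph may have cycles, and the errors ε_V may be dependent. Call such a model *well-defined* if its equations have a solution in random variables that is unique almost surely.

**Theorem 3.** *Let 𝓜 be a family of well-defined models on G that is closed under replacing functions f_V by constants. If X ⫫ Y | **Z** holds in every model in 𝓜 and is strict in at least one, then every node in **Z** is an ancestor of X or Y in G.*

*Proof.* Take a model in which the independence is strict, and let **A** be the set of ancestors of X or Y. Replace f_V by a constant for each V ∉ **A**, which gives another model in 𝓜. The equations for **A** involve no nodes outside **A**. So the original solution on **A**, extended by these constants, is the solution of the new model. The independence in the new model thus says X ⫫ Y | **Z** ∩ **A** in the original one, and strictness gives **Z** ⊆ **A**. ∎

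**Example 3.** Let G consist of Z → D and X ← D → Y. Let 𝓜 contain all models with independent errors in which D is a deterministic function of Z. Then X ⫫ Y | Z holds throughout 𝓜. It is strict when Z = ε_Z, D = Z, X = D + ε_X and Y = D + ε_Y, with standard normal errors. Theorem 3 applies, although Z does not d-separate X and Y.

## 7 Discussion

We have proved the main theorem of Claassen and Heskes (2010) for conditioning sets of any size, with arbitrary hidden variables and contexts, using only the definitions. The proof also explains why the result holds. A faithful independence must persist when the non-ancestors of X and Y are made uninformative, so those variables cannot be needed to produce it.

Faithfulness is applied once, to the observed independence itself, so the conclusion survives violations of faithfulness elsewhere in the distribution. We have not addressed the companion rule of Claassen and Heskes that excludes causal relations on the basis of a minimal conditional dependence. It would be interesting to know whether it has an equally direct probabilistic proof.
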